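# Combining Rank Tests for Monotone Spillover Effects without Splitting: The Exact Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** To test whether spillovers are monotone across $K$ exposure levels, Huang, Li and Toulis (2025) give each of the $K-1$ adjacent contrasts its own part of the network, so that the $p$-values can be combined as if they were independent. We show that, for rank tests on disjoint modules, splitting can be replaced by a bounded multiplier, and we find the smallest one. Suppose that the exposures of the modules are exchangeable within strata, which can be arranged under any Bernoulli design, and test every contrast on all modules with a monotone rank statistic. After multiplication by $4\cos^2\{\pi/(K+1)\}<4$, the $p$-values of the true contrasts dominate independent uniform variables in finite samples. No smaller multiplier works for all such statistics, and we characterize the contrast-specific multipliers that do. We also determine what follows when only the product inequality known as "stochastically larger than uniform" is available. Fisher's rule at the 5% level can then have size 13.5% when $K=4$, and the multiplier that repairs all monotone rules of level at most $1/2$ has order $\log K$.

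**Keywords:** evidence factors, interference, Lovász local lemma, monotone spillover, randomization test, stochastic domination

## 1 Introduction

Conditional randomization tests give finite-sample inference about spillovers in network experiments (Athey et al., 2018; Basse et al., 2019; Puelz et al., 2022). Huang, Li and Toulis (2025), henceforth HLT, extend them to the hypothesis that each control unit's outcome is monotone across $K$ ordered exposure levels. They split the network, test one adjacent contrast in each part, and combine the $K-1$ results. Because the $p$-values may be treated as independent, the analyst is free to use Fisher's rule, Stouffer's rule, or closed testing to locate a violation.

This freedom has a cost. If all contrasts draw on a common pool of units, an even split leaves each of them a fraction $1/(K-1)$ of the pool. Testing every contrast on the whole pool avoids the loss, but neighboring contrasts then share an exposure group and their $p$-values are dependent.

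In this paper, we find the exact price of that dependence for rank tests. We work with the disjoint uniform modules of HLT, grouped into strata within which exposures are exchangeable. Every contrast is tested on all modules with a monotone rank statistic. Theorem 1 shows that multiplying each $p$-value by

$$\Lambda_K=4\cos^2\frac{\pi}{K+1} \tag{1}$$

makes every monotone combination rule valid, for every subset of true contrasts. Each contrast therefore gives up less than $\log 4$ of its log $p$-value, whatever the sample size and the number of levels. Theorem 2 shows that no smaller multiplier has this property for the whole class of tests. Together, the two theorems also describe all valid choices of unequal multipliers.

We then examine the condition that HLT use to justify combination, $\mathbb P(P_k\le a_k\text{ for all }k)\le\prod_k a_k$. Our unsplit $p$-values satisfy it with no multiplier. Contrary to a statement in HLT, however, it does not validate Fisher's rule. Their own procedures are unaffected, because those satisfy a stronger condition. Theorem 3 bounds the worst-case size of Fisher's rule, sharply both for small levels and for large $K$. Theorem 4 shows that repairing all monotone rules of level at most $1/2$ takes a multiplier of order exactly $\log K$. The bounded multiplier in (1) is thus a consequence of the way adjacent contrasts overlap.

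Our results build on several lines of work. Rosenbaum (2011) and Zhang and Zhao (2024) obtain jointly valid randomization tests through nested conditioning, whereas the conditioning events of unsplit adjacent tests are not nested. Liu et al. (2026) avoid splitting by testing the joint monotone hypothesis with a single test, which does not produce $p$-values for the separate contrasts. Caughey et al. (2023) treat bounded null hypotheses with two levels. Chi et al. (2024) bound the size of the Simes test under negative dependence, and list ordered comparisons among its sources. Our results cover all monotone rules at once.

On the probabilistic side, $1/\Lambda_K$ is the threshold of Shearer (1985) in the Lovász local lemma for a path; see Scott and Sokal (2005). Liggett et al. (1997) and Temmel (2014) relate such thresholds to the domination of dependent binary variables by independent ones. From Liggett et al. we borrow the idea of blurring each variable before conditioning on it, and our lower bound realizes Shearer's extremal example with rank tests. The new step is a coupling that handles all significance thresholds simultaneously and loses only a constant factor, with the optimal constant.

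Section 2 gives the setup and Section 3 the procedure. Section 4 contains the lower bounds, Section 5 studies the product inequality, and Section 6 concludes. Proofs are in Appendix A.

## 2 Problem Setup

A finite population of units is connected by a known network and receives random treatments $Z$. Potential outcomes are fixed. As in HLT, we assume a correctly specified exposure mapping, and we label its ordered levels $1,\dots,K$, with $K\ge2$.

**Assumption 1 (Exposure).** For every unit $i$, $Y_i(z)=y_i(z_i,w_i(z))$, where $y_i:\{0,1\}\times[K]\to\mathbb R$ and $w_i(z)\in[K]$ depends only on the treatments of the neighbors of $i$.

### 2.1 Hypotheses, modules and strata

The monotone null $H_0$ is the intersection of the contrast hypotheses

$$H_{0k}:\quad y_i(0,k)\ge y_i(0,k+1)\quad\text{for all } i,\qquad k\in[K-1].$$

A *module* consists of some focal units together with their neighbors. Its focal units are not adjacent to one another, and they have the same neighbors and the same exposure. We fix a collection of disjoint modules, condition on the treatments of their focal units, and discard modules that have no focal unit in control.

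For a remaining module $\ell$, let $W_\ell$ be its exposure and let $v_\ell(k)$ be the average of $y_i(0,k)$ over its control focal units. We observe $W_\ell$ and $v_\ell(W_\ell)$. Under $H_{0k}$ we have $v_\ell(k)\ge v_\ell(k+1)$ for all $\ell$. Ties between modules are always broken by their indices.

**Assumption 2 (Exchangeability within strata).** The modules are partitioned into strata, possibly with the help of auxiliary randomization. Given the strata and the number $n_{s,k}$ of modules of each stratum $s$ at each level $k$, all arrangements of exposures with these counts are equally likely.

Under a Bernoulli design, with arbitrary known treatment probabilities, the $W_\ell$ are independent with known laws $\pi_\ell$. Assumption 2 then holds if modules in the same stratum have the same law. For example, with equal treatment probabilities and exposures that count treated neighbors, one stratifies by degree.

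**Remark 1 (Unequal exposure laws).** Modules with different laws can also be pooled. Write $\pi_\ell=\sum_s\lambda_{\ell s}\pi^{(s)}$ as a mixture of nearby points $\pi^{(s)}$ of a fixed grid on the probability simplex. After observing $W_\ell=k$, put module $\ell$ in stratum $s$ with probability $\lambda_{\ell s}\pi^{(s)}(k)/\pi_\ell(k)$, independently across modules. Given the strata, the exposures are independent and have law $\pi^{(s)}$ in stratum $s$. Hence Assumption 2 holds exactly.

### 2.2 Two notions of joint validity

A *monotone rule* rejects when a vector of $p$-values falls in a Borel set $D\subseteq[0,1]^m$ that is closed under decreasing any coordinate. Its *nominal level* is the volume $\operatorname{vol}(D)$.

**Definition 1.** Let $P=(P_1,\dots,P_m)$ take values in $[0,1]^m$. It satisfies the *product inequality* if

$$\mathbb P(P_1\le a_1,\dots,P_m\le a_m)\le a_1\cdots a_m\quad\text{for all }a\in[0,1]^m. \tag{2}$$

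It is *combinable* if, on an enlarged probability space, there are independent uniform variables $U_1,\dots,U_m$ on $[0,1]$ with $U_k\le P_k$ almost surely for all $k$.

If $P$ is combinable, then $\mathbb P(P\in D)\le\mathbb P(U\in D)=\operatorname{vol}(D)$ for every monotone rule. Condition (2), which is Definition 2 of HLT, asks this only for boxes. The two notions correspond to the usual stochastic order and the lower orthant order, which are known to differ (Shaked and Shanthikumar, 2007, Chapter 6).

## 3 Methodology without Splitting

### 3.1 Preliminary concepts: Rank statistics and feasible weights

For stratum $s$ and contrast $k$, let $C_{s,k}[a,b]$ equal one if the $b$-th smallest outcome at level $k+1$ exceeds the $a$-th smallest outcome at level $k$, and zero otherwise. Write $C_k=(C_{s,k})_s$. This array records how the two levels interleave in each stratum.

**Definition 2 (Monotone rank statistic).** A monotone rank statistic for contrast $k$ is a function $T_k(C_k)$ that is nondecreasing in every entry. The function may depend on the counts $(n_{s,j})$, but not otherwise on the data.

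Among the modules of stratum $s$ at levels $k$ and $k+1$, the $b$-th one at level $k+1$ has rank $b+\sum_a C_{s,k}[a,b]$. Definition 2 therefore includes all stratified rank sums with nondecreasing scores, such as the Wilcoxon and Stephenson statistics. Different contrasts may use different statistics.

**Definition 3 (Feasible weights).** A vector $q\in(0,1]^{K-1}$ is *feasible* if there are $t_1,\dots,t_K\in[0,1]$ with

$$q_k\le t_k(1-t_{k+1}),\qquad k\in[K-1]. \tag{3}$$

One can read (3) as a budget. Level $k$ gives a share $t_k$ to the contrast above it and a share $1-t_k$ to the contrast below it, and each contrast receives the product of its two shares. Such products are the chain sequences of Wall (1948). For $K\ge3$, equal shares at the interior levels give the multipliers $1/q_k=2,4,\dots,4,2$. Lemma 3 in the appendix shows that equal weights $q_k=1/\Lambda$ are feasible exactly when $\Lambda\ge\Lambda_K$.

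### 3.2 Testing all contrasts on the same modules

**Algorithm 1 (Unsplit tests of adjacent contrasts).**

*Input:* stratified modules, monotone rank statistics $T_k$, and feasible weights $q$.

For $k=1,\dots,K-1$:

1. Compute $T_k(C_k)$ from all modules at levels $k$ and $k+1$.
2. Let $C_k'$ be the array obtained by permuting the labels $k$ and $k+1$ uniformly within strata. Compute $p_k=\mathbb P\{T_k(C_k')\ge T_k(C_k)\}$, where only $C_k'$ is random.
3. Report $\tilde p_k=\min(1,p_k/q_k)$.

Step 2 may be replaced by the usual Monte Carlo $p$-value, which adds one to the numerator and the denominator. Each contrast must then use its own independent draws.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and each $T_k$ is a monotone rank statistic. Let $I$ be the set of $k$ for which $H_{0k}$ is true. The following hold conditionally on the strata and counts, and hence also unconditionally.*

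*(a) The vector $(p_k)_{k\in I}$ satisfies the product inequality.*

*(b) For every feasible $q$, the vector $(\tilde p_k)_{k\in I}$ is combinable. In particular, $(\min\{1,\Lambda_Kp_k\})_{k\in I}$ is combinable.*

Nothing is assumed about the false contrasts. Thus any monotone rule gives a valid test of any intersection of the $H_{0k}$, and closed testing with such rules controls the familywise error rate.

The proof has two steps. Lemma 1 bounds the arrays of all true contrasts by those of $K$ independent uniform samples $G_1,\dots,G_K$. In that model, the $k$-th $p$-value increases with $G_k$ and decreases with $G_{k+1}$. Lemma 2 then reveals the $p$-values in order, but discloses only the cell of a geometric grid in which each conditional quantile falls. Learning that a $p$-value lies *below* a threshold makes $G_{k+1}$ stochastically larger, which is harmless for the next test. A grid cell carries a fraction $t_{k+1}$ of the probability of such an event. Rounding therefore costs contrast $k$ a factor $1/(1-t_{k+1})$, and the disclosure costs contrast $k+1$ a factor $1/t_{k+1}$.

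**Remark 2 (Comparison with splitting).** A constant multiplier does not change the exponential rate at which a $p$-value decays under an alternative. To illustrate the cost at conventional levels, suppose the statistic is normal with a standardized mean proportional to the square root of the number of modules. Requiring $\tilde p_k\le0.05$ with probability $0.8$ then multiplies the necessary number of modules by $\{(z_{0.05/\Lambda_K}+z_{0.2})/(z_{0.05}+z_{0.2})\}^2$, where $z_\alpha$ is the upper $\alpha$ normal quantile.

| Number of levels $K$ | 3 | 4 | 6 | $\to\infty$ |
|---|---|---|---|---|
| Multiplier $\Lambda_K$ | 2 | 2.62 | 3.25 | 4 |
| Sample size factor, Algorithm 1 | 1.27 | 1.37 | 1.46 | 1.54 |
| Sample size factor, even split of a common pool | 2 | 3 | 5 | $\infty$ |

This calculation concerns one contrast at a time and does not show uniform superiority. Splitting costs less when different contrasts naturally use different modules. The multiplier also erases the weak evidence in $p$-values above $1/\Lambda_K$.

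## 4 Lower Bounds on the Multiplier

Condition (3) cannot be relaxed, even in a very simple experiment. The *star experiment* has $L$ disjoint stars with $K-1$ leaves each. The centers are the focal units and are never treated, and the leaves are treated independently with probability $1/2$. The level of a center is one plus its number of treated leaves. Outcomes do not depend on treatment, so $H_0$ holds.

**Theorem 2.** *(a) Suppose $q\in(0,1]^{K-1}$ is not feasible. In the star experiment, there are two strata satisfying Assumption 2, monotone rank statistics, and a fixed monotone rule $D$ with $\operatorname{vol}(D)<1$, such that*

$$\mathbb P\big\{(\min\{1,p_k/q_k\})_{k\in[K-1]}\in D\big\}\to1\quad\text{as }L\to\infty.$$

*In particular, the adjusted $p$-values are not combinable for large $L$. This applies to every common multiplier $1\le\Lambda<\Lambda_K$.*

*(b) For every $1\le\Lambda<4$ and $\alpha\in(0,1)$, there is a $K$ for which the same conclusion holds with $q_k=1/\Lambda$ and $\operatorname{vol}(D)\le\alpha$.*

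Theorems 1 and 2 show that weights make the $p$-values combinable throughout this class of tests if and only if they are feasible. The rule in part (a) may have a large nominal level. Part (b) shows that $4$ remains the best constant independent of $K$ when only rules of level $5\%$, say, are considered.

Some restriction on the tests is also necessary. The next example shows that no constant multiplier works for Algorithm 1 of HLT if it is applied to a common module set without modification.

**Example 1 (No multiplier for unstratified tests).** Let $K=3$, with levels corresponding to zero, one and two treated neighbors. There are $r+2$ modules, each with one focal unit that is never treated, and outcomes do not depend on treatment.

- Module $A$ has outcome $0$ and one neighbor.
- Modules $B_1,\dots,B_r$ have outcome $1$ and two neighbors each.
- Module $C$ has outcome $2$ and two neighbors, one of which is always treated.

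All other neighbors are treated independently with probability $1/2$. For contrast $k$, HLT redraw the exposure of each module at level $k$ or $k+1$ from its conditional law on those two levels. Use exact $p$-values for the difference in means, which we set to zero if a group is empty.

With probability $2^{-r}/4$, module $A$ is at level 1, all $B_j$ are at level 2, and $C$ is at level 3. On this event the observed arrangement uniquely maximizes each statistic, so $p_1=p_2=\tfrac12(2/3)^r$. After multiplication by $\Lambda$, even the product inequality requires $2^{-r}/4\le\Lambda^2(4/9)^r/4$. Thus $\Lambda\ge(9/8)^{r/2}$, which is unbounded.

## 5 Combination under the Product Inequality Alone

Let $m=K-1\ge2$. HLT state, after their Equation (9) and in their Lemma 2, that (2) suffices for Fisher's rule and for other monotone rules. If that were so, Theorem 1(a) would make the multiplier unnecessary. In this section we measure the gap.

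Let $\Gamma_m$ be a sum of $m$ independent standard exponential variables, and define $x_\alpha$ by $\mathbb P(\Gamma_m\ge x_\alpha)=\alpha$. Fisher's rule rejects when $-\sum_k\log P_k\ge x_\alpha$. Write $S_m(\alpha)$ for the supremum of its rejection probability over all vectors satisfying (2).

**Theorem 3.** *Let $d=m-1\ge1$ and $\kappa_m=d!\,(e/d)^d$. For all $\alpha\in(0,1)$ we have $S_m(\alpha)\le\kappa_m\alpha$. If $x_\alpha\ge d$, then*

$$S_m(\alpha)\ge(x_\alpha/d)^d\,e^{d-x_\alpha}. \tag{4}$$

*For fixed $m$, $S_m(\alpha)/\alpha\to\kappa_m$ as $\alpha\to0$. For fixed $\alpha<1/2$, $S_m(\alpha)\to e^{-z_\alpha^2/2}$ as $m\to\infty$.*

At $\alpha=0.05$, the lower bound (4) equals $0.112$ for $K=3$ and $0.135$ for $K=4$, and the limit for large $K$ is $0.259$. In the other direction, $\kappa_m$ times Fisher's combined $p$-value is always valid under (2). By Theorem 1(a), this correction applies directly to the unadjusted $p_k$ of Algorithm 1.

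For general monotone rules, no bounded multiplier suffices. Below, minima are taken coordinatewise.

**Theorem 4.** *(a) There is an absolute constant $c$ such that, for all $m\ge2$, all $P$ satisfying (2), and all monotone rules with $\operatorname{vol}(D)\le1/2$,*

$$\mathbb P\{\min(1,(c\log m)P)\in D\}\le\operatorname{vol}(D).$$

*(b) For every $\varepsilon\in(0,1)$, there are vectors satisfying (2) and monotone rules with nominal levels tending to zero as $m\to\infty$, such that the rules reject $\min(1,(1-\varepsilon)(\log m)P)$ with probability one.*

*(c) No multiplier smaller than $m$ makes every vector satisfying (2) combinable.*

Part (a) rests on the observation that (2) is a continuous version of the "spread" condition in the fractional Kahn–Kalai theorem of Frankston et al. (2021).

**Remark 3 (The procedures of HLT).** These examples do not affect Theorems 1 and 2 of HLT. Each of their $p$-values is valid conditionally on the treatments that determine the earlier ones. Applying the conditional version of the transform (6) below at each step produces independent uniforms $U_k\le P_k$, so their $p$-values are combinable. Only the passage through (2) needs to be replaced.

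## 6 Concluding Remarks

For monotone rank tests on modules that are exchangeable within strata, all adjacent contrasts can use the same data. The exact price of treating their $p$-values as independent is the multiplier $4\cos^2\{\pi/(K+1)\}$.

This constant is optimal for the class of tests, and a particular statistic or combination rule may need less. We have not determined the best multiplier for the Wilcoxon statistic alone, or the best nonlinear adjustment of small $p$-values. It is also open whether Theorem 1 extends to the stratified difference in means, or to suitable tests on overlapping modules.

## Appendix A: Proof of Results

We use Harris's inequality in the following form (see Esary et al., 1967). If a random vector $G$ has independent coordinates, $f$ is bounded and coordinatewise nondecreasing, and $h$ is bounded and coordinatewise nonincreasing, then $\mathbb E[f(G)h(G)]\le\mathbb Ef(G)\,\mathbb Eh(G)$.

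### A.1 Reduction to independent samples

Condition on the strata and counts. Let $G_k$ be a vector that contains $n_{s,k}$ values for each stratum $s$. Let $C_k^*$ be the array of Section 3.1 computed from $G_k$ and $G_{k+1}$.

**Lemma 1.** *Under Assumptions 1 and 2, the exposures can be coupled with vectors $G_1,\dots,G_K$, all of whose coordinates are independent and uniform on $[0,1]$, so that $C_k\le C_k^*$ entrywise for every $k$ for which $H_{0k}$ holds.*

*Proof.* The arrangements in different strata are independent, so we treat one stratum and drop $s$. Write $\bar v_\ell(k)=(v_\ell(k),\ell)$ and order these pairs lexicographically. Under $H_{0k}$ we have $\bar v_\ell(k+1)\le\bar v_\ell(k)$ for all $\ell$.

Let $B_k$ be the set of modules at levels at most $k$. Sort $B_k$ by the values $\bar v_\ell(k)$, and let $J_k$ be the set of positions occupied by the modules at level $k$. Given the sets of modules at each level above $k$, the set $B_k$ and its ordering are fixed, and the modules at level $k$ form a uniformly chosen subset of size $n_k$. Hence $J_K,\dots,J_1$ are independent, and $J_k$ is a uniform $n_k$-subset of $[n_1+\dots+n_k]$.

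For independent uniform samples, let $J_k^*$ be the set of positions of $G_k$ in the sorted union of $G_1,\dots,G_k$. The same argument shows that $(J_k^*)_k$ has the law of $(J_k)_k$. This is the classical independence of nested ranks (Marden, 1992). We may therefore couple the two so that $J_k^*=J_k$ for all $k$.

Fix a true contrast $k$. Let $r_a$ be the $a$-th smallest element of $J_k$, and let $r_b'$ be the $b$-th smallest element of $J_{k+1}$. Exactly $r_b'-b$ values from $G_1,\dots,G_k$ lie below the $b$-th smallest value of $G_{k+1}$. Thus

$$C_k^*[a,b]=1\iff r_b'-b\ge r_a.$$

Let $\ell$ be the module with the $a$-th smallest outcome at level $k$, and let $\ell'$ be the module with the $b$-th smallest outcome at level $k+1$. Suppose $C_k[a,b]=1$. There are $r_a$ modules $j\in B_k$ with $\bar v_j(k)\le\bar v_\ell(k)$, and each of them satisfies

$$\bar v_j(k+1)\le\bar v_j(k)\le\bar v_\ell(k)<\bar v_{\ell'}(k+1).$$

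By the definition of $J_{k+1}$, exactly $r_b'-b$ modules $j\in B_k$ have $\bar v_j(k+1)<\bar v_{\ell'}(k+1)$. So $r_b'-b\ge r_a$, and $C_k^*[a,b]=1$. ∎

### A.2 Domination along a chain

The next lemma is not specific to ranks.

**Lemma 2.** *Let $G_1,\dots,G_K,\xi_1,\dots,\xi_{K-1}$ be independent, where each $G_k$ is a vector with independent coordinates. Let $P_k=f_k(G_k,G_{k+1},\xi_k)\in[0,1]$, where $f_k$ is nondecreasing in $G_k$ and nonincreasing in $G_{k+1}$. Suppose $\mathbb P(P_k\le a)\le a$ for all $a\in[0,1]$ and all $k$. Then:*

*(a) $(P_k)_k$ satisfies the product inequality.*

*(b) For every feasible $q$, there are independent uniforms $U_k$, on an enlarged probability space, with $U_k\le P_k/q_k$ almost surely.*

*Proof.* (a) Let $A_k=\{P_j\le a_j\text{ for all }j<k\}$. Given $G_k$, the events $A_k$ and $\{P_k\le a_k\}$ are independent. The conditional probability of the first is nondecreasing in $G_k$, and that of the second is nonincreasing. Harris's inequality gives $\mathbb P(A_{k+1})\le a_k\mathbb P(A_k)$, and (a) follows by induction.

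(b) Take $t$ as in (3). Since all $q_k$ are positive, $t_k>0$ and $t_{k+1}<1$ for $k\in[K-1]$. Let $\zeta_1,\dots,\zeta_{K-1}$ be further independent uniforms.

We construct nonnegative integers $N_1,\dots,N_{K-2}$, where $N_j$ is a function of $G_1,\dots,G_{j+1}$ and $(\xi_i,\zeta_i)_{i\le j}$. A *history at step $k$* is an event $A$ that specifies the values of $N_1,\dots,N_{k-1}$. We maintain the following property for every such history and every bounded, nonnegative, nonincreasing function $h$:

$$\mathbb E[h(G_k)\mid A]\le\mathbb Eh(G_k)/t_k. \tag{5}$$

It holds for $k=1$ because the history is trivial and $t_1\le1$.

*1. The conditional quantile.* Assume (5) at step $k$ and fix a history $A$. Given $A$, the variables $G_{k+1},\xi_k,\zeta_k$ keep their joint law and are independent of $G_k$. The function $h(g)=\mathbb P\{f_k(g,G_{k+1},\xi_k)\le a\}$ is nonincreasing and has mean at most $a$ under the law of $G_k$. By (5),

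$$F(a):=\mathbb P(P_k\le a\mid A)\le a/t_k.$$

On $A$, define the randomized probability integral transform

$$V_k=(1-\zeta_k)F(P_k-)+\zeta_kF(P_k). \tag{6}$$

Given $A$, the variable $V_k$ is uniform, and $V_k\le F(P_k)\le P_k/t_k$. For fixed $\zeta_k$ it is a nondecreasing function of $P_k$. It is therefore nonincreasing in $G_{k+1}$ when $(G_k,\xi_k,\zeta_k)$ is held fixed.

*2. Rounding.* If $k\le K-2$, put $\theta_k=1-t_{k+1}\in(0,1)$ and define $N_k$ by

$$\theta_k^{N_k+1}<V_k\le\theta_k^{N_k}.$$

Then $\mathbb P(N_k=n\mid A)=t_{k+1}\theta_k^n$. The indicator of $\{V_k\le\theta_k^n\}$ is nondecreasing in $G_{k+1}$. Apply Harris's inequality to $G_{k+1}$, conditionally on $A$ and $(G_k,\xi_k,\zeta_k)$. For every $h$ as in (5),

$$\mathbb E[h(G_{k+1})1\{N_k=n\}\mid A]\le\mathbb E[h(G_{k+1})1\{V_k\le\theta_k^n\}\mid A]\le\theta_k^n\,\mathbb Eh(G_{k+1}).$$

Dividing by $t_{k+1}\theta_k^n$ proves (5) at step $k+1$.

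*3. The uniforms.* The variables $N_1,\dots,N_{K-2},V_{K-1}$ are independent, because the conditional law of each does not depend on the earlier ones. For $k\le K-2$, use fresh randomness to draw $U_k$ uniformly from $(\theta_k^{N_k+1},\theta_k^{N_k}]$. Set $U_{K-1}=V_{K-1}$. Each interval is selected with probability equal to its length, so the $U_k$ are independent uniforms. For $k\le K-2$,

$$U_k\le\frac{V_k}{\theta_k}\le\frac{P_k}{t_k(1-t_{k+1})}\le\frac{P_k}{q_k}.$$

Finally, $U_{K-1}\le P_{K-1}/t_{K-1}\le P_{K-1}/q_{K-1}$. ∎

The following computation is standard for chain sequences.

**Lemma 3.** *For $\Lambda\ge1$, the equal weights $q_k=1/\Lambda$ are feasible if and only if $\Lambda\ge\Lambda_K$.*

*Proof.* Put $\omega=\pi/(K+1)$ and

$$t_k=\frac{\sin((k+1)\omega)}{2\cos\omega\,\sin(k\omega)},\qquad\text{so that}\qquad 1-t_k=\frac{\sin((k-1)\omega)}{2\cos\omega\,\sin(k\omega)}.$$

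Then $t_k\in[0,1]$, $t_1=1$, $t_K=0$ and $t_k(1-t_{k+1})=1/\Lambda_K$. This proves sufficiency.

Suppose that some $t'\in[0,1]^K$ has $t_k'(1-t_{k+1}')>1/\Lambda_K$ for all $k$. We have $t_1'\le t_1$, and $t_k'\le t_k$ implies $t_{k+1}'<t_{k+1}$. Hence $t_K'<0$, a contradiction. ∎

### A.3 Proof of Theorem 1

Condition on the strata and counts, and use the coupling of Lemma 1. Since ties are broken, the law of the permuted array $C_k'$ depends only on the counts, and it equals the law of $C_k^*$. We can therefore write $p_k=g_k(C_k,\xi_k)$, where $g_k$ is nonincreasing in its first argument. Here $\xi_k$ denotes the Monte Carlo reference arrays, if any, which are independent of everything else.

Put $P_k=g_k(C_k^*,\xi_k)$. This is a valid $p$-value, because $C_k^*$ has the reference law. Order statistics are nondecreasing in every coordinate of a sample. So the entries of $C_k^*$ are nonincreasing in $G_k$ and nondecreasing in $G_{k+1}$, and Lemma 2 applies to $(P_k)_k$.

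Lemma 1 gives $p_k\ge P_k$ for $k\in I$. Part (a) follows from Lemma 2(a), with $a_k=1$ for $k\notin I$. For part (b), Lemma 2(b) gives $U_k\le\min(1,P_k/q_k)\le\tilde p_k$ for $k\in I$. The statement about $\Lambda_K$ follows from Lemma 3. ∎

### A.4 Proof of Theorem 2

*1. Thresholds.* The set of $q\in[0,1]^{K-1}$ that satisfy (3) for some $t$ is a projection of a compact set, so it is closed. Hence $\gamma q$ is infeasible for some $\gamma\in(0,1)$. Define

$$\tau_1=1,\qquad\tau_{k+1}=\max\{0,\,1-\gamma q_k/\tau_k\},$$

with $\tau_{k+1}=0$ when $\tau_k=0$. Then $\tau_k(1-\tau_{k+1})\le\gamma q_k$ for all $k$. If $\tau_K$ were positive, all of these would be equalities and $\gamma q$ would be feasible. Thus $\tau_K=0$.

*2. Strata and statistics.* At each occupied level, mark one module chosen uniformly at random. Call the two strata odd and even. Put the marked module of level $k$ in the stratum with the parity of $k$, and put the other modules of level $k$ in the other stratum. The resulting pairs (stratum, level) are exchangeable across modules, so Assumption 2 holds. The marked module of level $k$ shares a stratum with the unmarked modules of levels $k-1$ and $k+1$.

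If some level has fewer than two modules, set all statistics to zero. The probability of this event tends to zero. Otherwise, let $X_k^+$ be the fraction of unmarked modules of level $k+1$ that rank below the marked module of level $k$. Define $X_k^-$ in the same way from the unmarked modules of level $k-1$. Set

$$T_k=1\{X_k^+\le\tau_k,\ X_{k+1}^->\tau_{k+1}\}.$$

Both fractions are functions of $C_k$. The first is nonincreasing and the second nondecreasing in its entries, so $T_k$ is a monotone rank statistic.

*3. The limit.* Treatment has no effect. Given the counts, the arrays therefore have the same joint law as they would with independent uniform outcomes. In that representation, let $X_k$ be the outcome of the marked module of level $k$. As $L\to\infty$, every level count tends to infinity, so $X_k^\pm-X_k\to0$ in probability. With probability tending to one,

$$T_k=1\{X_k\le\tau_k,\ X_{k+1}>\tau_{k+1}\}\quad\text{for all }k.$$

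Almost surely $X_1\le\tau_1$ and $X_K>\tau_K$, so at least one of the indicators on the right equals one.

When $T_k=1$, the $p$-value $p_k$ is the conditional probability of $\{T_k=1\}$ given the counts. This probability tends to $\tau_k(1-\tau_{k+1})\le\gamma q_k$. Fix $\gamma'\in(\gamma,1)$ and let $D=\{u:\min_ku_k\le\gamma'\}$. The adjusted $p$-values fall in $D$ with probability tending to one, whereas $\operatorname{vol}(D)=1-(1-\gamma')^{K-1}<1$. Together with Lemma 3, this proves (a).

*4. Small levels.* For (b), choose $K_0$ with $\Lambda_{K_0}>\Lambda$, and obtain $\tau_1,\dots,\tau_{K_0}$ and $\gamma'$ as above. Let $K=rK_0$ and repeat these thresholds on $r$ consecutive blocks of $K_0$ levels. Let $D$ require that each block contain a contrast whose adjusted $p$-value is at most $\gamma'$. Step 3 applies to each block, so the rejection probability tends to one. The nominal level is $\{1-(1-\gamma')^{K_0-1}\}^r$, which is at most $\alpha$ for large $r$. ∎

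### A.5 Proof of Theorem 3

Write $x=x_\alpha$ and $X_k=-\log P_k$. Let $E$ be a vector of $m$ independent standard exponentials. Condition (2) says that

$$\mathbb P(X\ge y)\le\mathbb P(E\ge y)\quad\text{for all }y\in\mathbb R^m. \tag{7}$$

*1. Upper bounds.* For $u\in\mathbb R$, the quantity $(\sum_kX_k-u)_+^d/d!$ is the volume of the set of $(y_1,\dots,y_d)\in\mathbb R^d$ for which $X\ge(y_1,\dots,y_d,u-\sum_{k\le d}y_k)$. By (7) and Fubini's theorem,

$$\mathbb E\Big(\sum_kX_k-u\Big)_+^d\le\mathbb E(\Gamma_m-u)_+^d.$$

We convert this into a tail bound by the method of Pinelis (1998). The survival function of $\Gamma_m$ is log-concave on $\mathbb R$. With $b>0$ its hazard rate at $x$, we have $\mathbb P(\Gamma_m\ge y)\le\alpha e^{-b(y-x)}$ for all real $y$. Integration gives

$$\mathbb E(\Gamma_m-u)_+^d\le\alpha e^{b(x-u)}\,d!/b^d.$$

Take $u=x-d/b$. Markov's inequality yields $\mathbb P(\sum_kX_k\ge x)\le\alpha e^dd!/d^d=\kappa_m\alpha$.

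Next, for $\theta\in(0,1)$, write $e^{\theta X_k}=\int_{-\infty}^{X_k}\theta e^{\theta y}\,dy$. Then (7) gives $\mathbb Ee^{\theta\sum_kX_k}\le(1-\theta)^{-m}$. If $x>m$, the choice $\theta=1-m/x$ shows that

$$S_m(\alpha)\le(x/m)^me^{m-x}. \tag{8}$$

*2. Lower bound.* Suppose $x\ge d$, and put $\beta=(x/d)^de^{d-x}\le1$. With probability $\beta$, draw $X$ uniformly from the simplex $\{y\ge0:\sum_ky_k=x\}$. Otherwise set $X=0$. For $y\ge0$ with $\sigma=\sum_ky_k>0$,

$$\mathbb P(X\ge y)=\beta(1-\sigma/x)_+^d.$$

The function $e^\sigma(1-\sigma/x)_+^d$ attains its maximum $1/\beta$ at $\sigma=x-d$. Hence $\mathbb P(X\ge y)\le e^{-\sigma}$, and $P_k=e^{-X_k}$ satisfies (2). Fisher's rule rejects with probability $\beta$, which proves (4).

*3. Limits.* As $\alpha\to0$ we have $\alpha\sim x^de^{-x}/d!$, so $\beta/\alpha\to\kappa_m$. For fixed $\alpha<1/2$ and $m\to\infty$, the central limit theorem gives $x=m+z_\alpha\sqrt m+o(\sqrt m)$ with $z_\alpha>0$. The bounds (4) and (8) then both tend to $e^{-z_\alpha^2/2}$. ∎

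### A.6 Proof of Theorem 4

We use Theorem 1.1 of Frankston et al. (2021), in its form for spread measures.

> There is an absolute constant $c_0$ with the following property. Let $R$ be a random $m$-element subset of a finite set $\Omega$, with $m\ge2$, such that $\mathbb P(S\subseteq R)\le\delta^{|S|}$ for all $S\subseteq\Omega$. Suppose $\rho=c_0\delta\log m\le1$. A set that includes each element of $\Omega$ independently with probability $\rho$ then contains some member of the support of $R$ with probability at least $1/2$.

*Proof of (a).* Put $\Lambda=96c_0\log m$, $v=\operatorname{vol}(D)$ and $\beta=\mathbb P\{\min(1,\Lambda P)\in D\}$. We may assume $\beta>0$. Choose $\eta\in(0,\beta/(2m)]$ so small that $\rho=2c_0\eta\log m\le1/2$. The event

$$A=\{\min(1,\Lambda P)\in D\}\cap\{P_k\ge\eta\text{ for all }k\}$$

has probability at least $\beta/2$.

*1. A spread set.* Let $M=\lceil2/\beta\rceil\le3/\beta$ and $\Omega=[M]\times[m]\times[2\lceil1/\eta\rceil]$. Draw $P$ from its conditional law given $A$, and put $\nu_k=\lceil P_k/\eta\rceil$. Given $P$, independently draw $i$ uniformly from $[M]$ and each $J_k$ uniformly from $\{\nu_k+1,\dots,2\nu_k\}$. Set $R=\{(i,k,J_k):k\in[m]\}$. We have

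$$\mathbb P(J_k=j\mid P)\le(2/j)\,1\{P_k\le j\eta\}.$$

A nonempty set $S$ can lie in $R$ only if it has the form $\{(i,k,j_k):k\in Q\}$ for some $i$ and some $Q\subseteq[m]$. For such a set, (2) gives

$$\mathbb P(S\subseteq R)\le\frac1M\cdot\frac2\beta\prod_{k\in Q}\Big(\frac2{j_k}\cdot j_k\eta\Big)\le(2\eta)^{|S|}.$$

The cited theorem therefore applies with $\delta=2\eta$.

*2. Independent uniforms.* Put $\lambda=-6\log(1-\rho)\le12\rho$. For each pair $(i,k)$, take an independent unit-rate Poisson process on $(0,\infty)$ with first point $E_{ik}$. The variables $U_{ik}=1-e^{-E_{ik}}$ are independent uniforms.

Select $(i,k,j)\in\Omega$ if the corresponding process has a point in $((j-1)\lambda,j\lambda]$. Elements are selected independently with probability $1-(1-\rho)^6$, as in a union of six independent sets of density $\rho$. With probability at least $1-2^{-6}$, the selected set thus contains some member $\{(i,k,j_k):k\in[m]\}$ of the support of $R$.

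For any such member, there is a vector $p$ with $\min(1,\Lambda p)\in D$, with $p_k\ge\eta$, and with $j_k\le2\lceil p_k/\eta\rceil\le4p_k/\eta$ for all $k$. It follows that

$$U_{ik}\le E_{ik}\le\lambda j_k\le48\rho\,p_k/\eta=\Lambda p_k,$$

and so $(U_{ik})_k\in D$.

*3. Conclusion.* The $M$ vectors $(U_{ik})_k$ are independent, and each lies in $D$ with probability $v$. Step 2 gives $(1-v)^M\le2^{-6}$. For $v\le1/2$ we have $1-v\ge4^{-v}$, so $vM\ge3$. Hence $v\ge3/M\ge\beta$, which proves (a) with $c=96c_0$.

*Proof of (b) and (c).* Form $\lfloor m/b\rfloor$ disjoint blocks of $b$ indices. Independently in each block, choose one index uniformly and set its $p$-value to $1/b$. Set all other $p$-values to one.

Within a block, the event in (2) is impossible if two of the $a_k$ are below one. If exactly one of them is, the event has probability $b^{-1}1\{a_k\ge1/b\}\le a_k$. By independence across blocks, (2) holds.

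For $\Lambda<b$, let $D$ require that every block contain a coordinate at most $\Lambda/b$. This rule always rejects $\min(1,\Lambda P)$, and

$$\operatorname{vol}(D)=\{1-(1-\Lambda/b)^b\}^{\lfloor m/b\rfloor}.$$

Taking $b=m$ gives $\operatorname{vol}(D)<1$ for every $\Lambda<m$, which proves (c).

For (b), take $b=\lceil\log^2m\rceil$ and $\Lambda=(1-\varepsilon)\log m$. For large $m$,

$$(1-\Lambda/b)^b\ge e^{-\Lambda-\Lambda^2/b}\ge e^{-1}m^{\varepsilon-1}.$$

Therefore $\operatorname{vol}(D)\le\exp(-e^{-1}m^{\varepsilon-1}\lfloor m/b\rfloor)\to0$. ∎
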